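# Instrumental variable regression with hidden covariate factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider instrumental variable regression in which many noisy covariates measure a few factors, some too weak to appear in a scree plot. We ask what these hidden factors cost when the target is the causal coefficient of a *strong* factor. If the strong factor lies in the span of the instruments, they cost nothing. Otherwise they change the minimax rate, which we determine up to constants in finite samples. Take $p$ covariates, $\ell\le p$ instrument factors, $m\ge1$ hidden factors, and an angle $\vartheta$ between the strong factor and the instruments. When the coefficient and noise scales are of order one, the clean data error is multiplied by
$$
1+\sin\vartheta\cdot\max\left\{p^{1/4}\ell^{(m-1)/(4m)},\ (p\ell)^{m/(4m+2)}\right\}.
$$
An estimator that extrapolates debiased ridge regressions to zero penalty attains this rate without knowing $m$.

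## 1 Introduction and related work

An economist with many noisy covariates typically inspects a scree plot, keeps the principal components that stand out, and runs two stage least squares (2SLS) on them. Weaker factors are left in the error term. For ordinary regression this is harmless to first order, because the discarded factors are orthogonal to the retained ones.

Meza and Singh (2025) introduce a model in which this reasoning fails. Their covariate factors and instrument factors may be misaligned, and under misalignment, orthogonal factors need not remain orthogonal after the first stage. Their upper bounds avoid the issue by requiring every covariate factor to dominate the noise. We ask what happens without that requirement: *how well can one estimate the causal coefficient of a strong factor, when other covariate factors may be arbitrarily weak?*

We assume that the instruments are valid, and relevant to every covariate factor. With clean covariates, 2SLS would then attain the usual rate however weak the other factors were. Any further error comes from the combination of measurement noise and misalignment.

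Our first result is a nonasymptotic upper bound. The estimator does not try to recover the hidden factors. It computes a few debiased ridge statistics at large penalties, where they are stable, and extrapolates to zero penalty. The key step is a determinant identity that controls the extrapolation error.

Our second result is a matching lower bound. Together they give the minimax rate, without logarithmic gaps, in the dimensions, the alignment, the strength of the leading factor, and the scale of the disturbance. The exponents depend on the number $m$ of hidden factors. When $\ell\asymp p$, one hidden factor inflates the error by $p^{1/3}$, two by $p^{2/5}$, and three by $p^{3/7}$.

We add to the literature on instrumental variables with factor structure. Bai and Ng (2010) and Kapetanios and Marcellino (2010) use estimated factors as instruments. Meza and Singh (2025), the closest work, allow noise on both sides and bound the error of the entire coefficient vector. Work on many weak instruments, such as Mikusheva and Sun (2022), treats the covariates as observed. To our knowledge, no earlier result gives a rate in the presence of undetectable covariate factors.

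We also add to the literature on weak factors. Onatski (2012) describes the failure of principal components. Fan and Liao (2022) and Bai and Ng (2023) allow factors that are weak but still estimable. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) are nearest in spirit. They allow undetectable factors in panel models, and obtain minimax limits and bias-aware procedures, respectively. Neither involves instruments or a rate whose exponent depends on the number of factors.

Finally, we borrow several tools. Adding imaginary noise to cancel measurement error is due to Stefanski (1989). Fitting a finite atomic model to noisy summaries follows Wu and Yang (2020), whose rates for mixtures, like those of Heinrich and Kahn (2018), depend on the number of atoms. Kong and Valiant (2018) showed that regression functionals can be estimable when the coefficients are not. Our lower bound uses information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

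Section 2 states the model and Section 3 the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Noisy covariates with hidden factors

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(A)$ for singular values, and $\mathrm{proj}_A$ for the projection onto the column space of $A$. The symbol $\top$ means transpose *without* complex conjugation.

### 2.1 Instrumental variable model

The economist observes $(Y,Z_X,Z_W)$, where
$$
Y=X\beta+\varepsilon,\qquad Z_X=X+H_X\in\mathbb R^{n\times p},\qquad Z_W=W+H_W .
$$
From $Z_W$ she builds a matrix $\widetilde U\in\mathbb R^{n\times\ell}$ with orthonormal columns, for example the leading principal components. Let $P=\widetilde U\widetilde U^\top$ and $\widetilde\varepsilon=\widetilde U^\top\varepsilon$. Instrument noise enters only through the conditions placed on $\widetilde U$ below.

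Write the singular value decomposition as $X=\sum_j\sigma_j(X)u_jv_j^\top$. The target is the coefficient of the leading factor,
$$
\theta=v_1^\top\beta .
$$
Because the sign of $(u_1,v_1)$ is a convention, the loss is $|\widehat\theta-\theta|_\pm=\min\{|\widehat\theta-\theta|,|\widehat\theta+\theta|\}$.

Throughout, $0\le m<k\le\ell\le p$ and $\ell<n$. We fix a constant $L\ge2$.

**Assumption 1** (Parameter class). $\operatorname{rank}(X)\le k$ and $\|\beta\|\le B$.

**Assumption 2** (Noise and disturbance). The entries of $H_X$ are independent $N(0,1)$, independent of $(X,Z_W,\varepsilon)$. For a known $\sigma\ge B$,
$$
\mathbb E\|\mathrm{proj}_{\widetilde U^\top X}\,\widetilde\varepsilon\|\le L\sigma\sqrt k,
\qquad
\mathbb E\left|\|\widetilde\varepsilon\|^2-\ell\sigma^2\right|\le L\sigma^2\sqrt\ell .
$$

The first inequality expresses instrument validity. The second says that $\sigma$ is the scale of the disturbance. Both hold with $L=2$ if, given $(X,Z_W)$, we have $\varepsilon\sim N(\gamma,\sigma^2I)$ for a confounding vector $\gamma$ with $\widetilde U^\top\gamma=0$. They hold with $L=5$ if only $\|\widetilde U^\top\gamma\|\le\sigma$, which leaves room for error in $\widetilde U$. The restriction $\sigma\ge B$ says that $H_X\beta$ is no larger in scale than the disturbance.

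### 2.2 Main assumption: One strong factor, a few hidden ones

The following conditions hold almost surely when $X$ and $\widetilde U$ are random.

**Assumption 3** (Strong leading factor). $\sigma_1(X)\ge S$ and $\sigma_2(X)\le\sigma_1(X)/2$.

**Assumption 4** (Alignment). For some $\vartheta\in[0,\pi/2)$, $\|(I-P)u_1\|\le\sin\vartheta$. Moreover, with $\rho=\cos\vartheta/L$, we have $\|\widetilde U^\top x\|\ge\rho\|x\|$ for every $x$ in the column space of $X$.

The angle $\vartheta$ runs from perfect alignment of the leading factor to irrelevance. The second condition bounds all canonical correlations below by $\rho$, including those of the hidden factors.

**Assumption 5** (Hidden factors). At most $m$ nonzero singular values of $\widetilde U^\top X$ are smaller than $\sqrt p$.

Here $\sqrt p$ is the order of $\|\widetilde U^\top H_X\|$, the noise in the first stage. The $m$ exceptional singular values may be arbitrarily small. Let $\mathcal P_m$ be the class of models satisfying Assumptions 1–5.

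## 3 Ridge extrapolation

### 3.1 Why truncation fails

**Example 1** (Truncated 2SLS). Suppose the economist knows $u_1$ and $\sigma_1(X)$ and keeps only this factor. Her estimator is $u_1^\top PY/\{\sigma_1(X)\|Pu_1\|^2\}$, with omitted variable bias
$$
\frac{\sum_{j\ge2}\sigma_j(X)\,(u_1^\top Pu_j)\,v_j^\top\beta}{\sigma_1(X)\|Pu_1\|^2}.
$$
If $Pu_1=u_1$, the bias is zero. Otherwise, one omitted factor of strength $s\le S\cos\vartheta/4$ can produce a bias of order $Bs\tan\vartheta/S$, as the construction in Appendix A.5 shows.

Under proportional asymptotics, a factor separates from the noise spectrum of $Z_X$ only when its singular value exceeds $(np)^{1/4}$. For the first stage $\widetilde U^\top Z_X$, the threshold is $(p\ell)^{1/4}$ (Benaych-Georges and Nadakuditi, 2012). A rule that discards factors below these thresholds is exposed to biases of the corresponding size. To do better, one must correct for factors that cannot be seen.

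### 3.2 Estimator

Define
$$
z=(p\ell)^{1/4},\qquad \tau=\sigma/B\ge1 .
$$
The estimator uses $(k,B,\sigma,\rho)$ and two constants $K,K'\ge1$. It also uses independent standard Gaussian draws $G,G'\in\mathbb R^{n\times p}$ and $g'\in\mathbb R^\ell$.

**Step 1: Estimate the strong factor.** Put $Z^\pm=Z_X\pm G$. This standard device gives two copies of $X$ with independent noise. Let $\widehat u$ be the leading left singular vector of $Z^-$, and let
$$
\widehat a=\left(\|Z^{+\top}\widehat u\|^2-2p\right)_+^{1/2}.
$$
Write $(I-P)\widehat u=\|(I-P)\widehat u\|\,w$, where $w$ is a unit vector orthogonal to $\widetilde U$.

We would like to compute $\widehat u^\top X\beta/\widehat a$. The part $\widehat u^\top PX\beta$ is estimated by $\widehat u^\top PY$. The difficulty is $w^\top X\beta$, since $w^\top Y$ is confounded. Define
$$
A=\widetilde U^\top X,\qquad r=\rho X^\top w,\qquad y=A\beta/B,\qquad t=\rho\,w^\top X\beta/B .
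$$

**Step 2: Compute debiased ridge statistics.** For $\lambda>0$, let
$$
f_{ry}(\lambda)=r^\top A^\top(\lambda I+AA^\top)^{-1}y,\quad
f_{rr}(\lambda)=r^\top(\lambda I+A^\top A)^{-1}r,\quad
f_{yy}(\lambda)=y^\top(\lambda I+AA^\top)^{-1}y .
$$
The first is the ridge 2SLS approximation to $t$. Define $\check f_{ry},\check f_{rr},\check f_{yy}$ by the same formulas, with $(A,r,y)$ replaced by
$$
\check A=\widetilde U^\top\check Z,\qquad \check r=\rho\check Z^\top w,\qquad \check y=(\widetilde U^\top Y+\mathrm i\sigma g')/B,\qquad\text{where }\check Z=Z^++\mathrm i\sqrt2\,G' .
$$
Evaluate them at the penalties $\lambda_j=jK^2z^2$, $j=1,\dots,2k$.

**Step 3: Extrapolate.** A *candidate* $\xi$ is a nonempty list of at most $k$ real triples $(s_i,c_i,b_i)$ with $s_i>0$, $\sum c_i^2\le1$ and $\sum b_i^2\le1$. It determines
$$
f^\xi_{ry}(\lambda)=\sum_i\frac{c_ib_is_i^3}{\lambda+s_i^2},\qquad
f^\xi_{rr}(\lambda)=\sum_i\frac{c_i^2s_i^2}{\lambda+s_i^2},\qquad
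f^\xi_{yy}(\lambda)=\sum_i\frac{b_i^2s_i^2}{\lambda+s_i^2},
$$
as well as a value and a tolerance,
$$
t(\xi)=f^\xi_{ry}(0),\qquad \omega(\xi)=\tau+\max_i\frac{\sqrt p\,s_i}{z^2+s_i^2}.
$$
Call $\xi$ *feasible* if, at every $\lambda_j$,
$$
|\check f_{ry}-f^\xi_{ry}|\le K'\omega(\xi),\qquad
\sqrt\ell\,|\check f_{rr}-f^\xi_{rr}|\le K',\qquad
\sqrt p\,|\check f_{yy}-f^\xi_{yy}|\le K'\omega(\xi)^2. \tag{1}
$$
Choose a feasible candidate with the fewest $s_i<\sqrt p$, and let $\widehat t$ be its value. Set $\widehat t=0$ if none exists. This is a semialgebraic problem in at most $3k$ variables, so the choice can be made measurably.

**Definition 1** (Ridge extrapolation estimator). The estimator $\widehat\theta$ is the projection onto $[-B,B]$ of
$$
\frac{\widehat u^\top PY+B\rho^{-1}\|(I-P)\widehat u\|\,\widehat t}{\widehat a},
$$
with $\widehat\theta=0$ if $\widehat a=0$.

The truth is itself a candidate. Assumption 4 gives $|r^\top x|\le\rho\|Xx\|\le\|Ax\|$ for all $x$, so $r=A^\top c$ with $\|c\|\le1$. Let $s_i$ be the nonzero singular values of $A$. Let $c_i$ and $b_i$ be the coordinates of $c$ and $\beta/B$ along its left and right singular vectors. The resulting candidate $\xi^*$ reproduces $f_{ry},f_{rr},f_{yy}$, and $t(\xi^*)=c^\top A\beta/B=t$.

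## 4 Upper bound on estimation error

### 4.1 Key quantities

The cost of the hidden factors is measured by $\Psi_0=0$ and
$$
\Psi_m=z\max\left\{\ell^{-1/(4m)},\ \min(1,\tau/z)^{1/(2m+1)}\right\},\qquad m\ge1 .
$$
This quantity is nondecreasing in $m$ and never exceeds the spectral threshold $z$. The rate is
$$
\mathcal R_m=\min\left\{B,\ \frac{\sigma+B\Psi_m\sin\vartheta}{S\cos\vartheta}\right\}.
$$
The term $\sigma/(S\cos\vartheta)$ is the rate of 2SLS with clean covariates.

### 4.2 First main result

**Theorem 1** (Upper bound). *For every $\alpha\in(0,1)$ there are constants $K,K',C_0,C$, depending only on $(k,L,\alpha)$, with the following property. If*
$$
S\ge\max\{C_0,\ z/L\}\,(\sqrt n+\sqrt p), \tag{2}
$$
*then for every $m<k$ and every model in $\mathcal P_m$,*
$$
\mathbb P\left(|\widehat\theta-\theta|_\pm\le C\,\mathcal R_m\right)\ge1-\alpha .
$$

The estimator does not use $m$. In particular, it attains the clean data rate when no factor is hidden. The proof orients $u_1$ so that $\widehat u^\top u_1>0$, so the sign of $\widehat\theta$ refers to the reported principal component.

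Condition (2) concerns only the leading factor. For suitable $L$, a pervasive factor with $S\asymp\sqrt{np}$ satisfies it when $n$ and $p$ are large and $p\ell=O(n^2)$.

### 4.3 Practical guidance

The next statement follows by comparing the two terms of $\Psi_m$.

**Corollary 1** (Phase diagram). *Suppose $m\ge1$, $\sigma\asymp B$ and $S\cos\vartheta\ge\sqrt p$. Then $\mathcal R_m$ is of the order of the clean data rate times $1+\Psi_m\sin\vartheta$, where:*

| Instrument factors | Order of $\Psi_m$ |
|---|---|
| $\ell$ bounded | $p^{1/4}$ |
| $\ell\le p^{m/(m+1)}$ | $p^{1/4}\ell^{(m-1)/(4m)}$ |
| $\ell\ge p^{m/(m+1)}$ | $(p\ell)^{m/(4m+2)}$ |
| $\ell\asymp p$ | $p^{m/(2m+1)}$ |

Three lessons follow. First, a strong first stage does not make hidden factors harmless. Even with few instrument factors, the clean data rate requires $\sin\vartheta=O(p^{-1/4})$.

Second, the scree plot of the covariates is a poor guide. With bounded $\ell$, truncating by it risks an inflation of $(np)^{1/4}$ where $p^{1/4}$ is attainable.

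Third, with many instrument factors, a bound on the rank is valuable even when the factors cannot be recovered. If $\ell$ grows polynomially in $p$, then $\Psi_m$ is polynomially smaller than the first stage threshold $(p\ell)^{1/4}$.

## 5 Lower bound on estimation error

### 5.1 Second main result

**Theorem 2** (Minimax lower bound). *If $S\cos\vartheta\ge\sqrt p$, then*
$$
\inf_{\widetilde\theta}\ \sup_{\mathcal P_m}\ \mathbb P\left(|\widetilde\theta-\theta|_\pm\ge\frac{\mathcal R_m}{4+16m^{3/2}}\right)\ge\frac13 ,
$$
*where the infimum is over all estimators, including randomized ones. The bound holds even if the instruments are noiseless, the disturbance is Gaussian, and $(\sigma_1(X),u_1,v_1)$ is known.*

**Remark 1** (Optimality). Under the conditions of both theorems, $\mathcal R_m$ is the minimax rate for fixed $k$ and $L$. For fixed $\vartheta>0$ and $m\ge1$, the clean data rate is attainable if and only if $B(p\ell)^{1/4}=O(\sigma)$. Indeed, $\Psi_m\le z$ always, while $\Psi_m/\tau\ge(z/\tau)^{2/3}$ when $\tau\le z$.

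**Remark 2** (Many hidden factors). The constant in Theorem 2 is explicit. Taking $m\asymp\log\ell$ gives $\Psi_m\asymp z$. Without a small bound on the rank, no estimator improves on the inflation $(p\ell)^{1/4}$ by more than a factor of order $\log^{3/2}\ell$.

### 5.2 Hidden factors as a chain

In the least favorable models, the hidden factors form a chain of $2m+1$ noisy links. One end is attached to the misaligned part of the strong factor, and the other to the outcome. The sign of the omitted variable bias is the product of the signs along the chain, and information about this product decays as the chain lengthens.

The problem need not go unnoticed. When $\ell\asymp p$, $\sigma\asymp B$ and $m=1$, the overidentification statistic in these models has noncentrality of order $p^{2/3}$, far above its null fluctuation $\sqrt\ell$. The economist can tell that her specification is wrong, yet cannot reliably tell in which direction the estimate is biased.

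For $n\asymp p\asymp\ell$, fixed $\vartheta>0$ and $\sigma\asymp B\asymp1$, the standardized coefficient $S\theta/\sqrt n$ has minimax rate $n^{-1/(4m+2)}$ in place of $n^{-1/2}$. This is also the rate for a mixture with $m+1$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020).

## 6 Discussion

Misalignment transmits the weakness of one covariate factor to the coefficient of another. We have determined the size of this effect for every alignment angle and every fixed number of hidden factors. Attaining the optimal rate generally requires correcting for factors that spectral truncation discards.

The upper bound assumes Gaussian covariate noise of known variance. It also requires the disturbance scale to relative accuracy $\ell^{-1/2}$, although an upper bound on that scale suffices when $\ell$ is bounded. Its constants grow quickly with $k$, and we have not calibrated them for applied use. Whether unknown variances change the exponents is open.

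## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30. Numbering follows arXiv:1806.03227.

Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. and Ng, S. (2010). Instrumental variable estimation in a data rich environment. *Econometric Theory*, 26.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association*, 117.

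Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Kapetanios, G. and Marcellino, M. (2010). Factor-GMM estimation with large sets of possibly weak instruments. *Computational Statistics & Data Analysis*, 54.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics*, 168.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2.

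Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A: Proofs

Constants in $\lesssim$ depend only on $(k,L,\alpha)$. We write $V=O_P(a)$ if, for each $\alpha$, $|V|\lesssim a$ with probability at least $1-\alpha$. Note that $1\le\sqrt\ell\le z\le\sqrt p$.

We use two standard bounds for a $d\times d'$ standard Gaussian matrix $\Gamma$ (Vershynin, 2018):
$$
\mathbb E\|\Gamma\|\le\sqrt d+\sqrt{d'},\qquad \mathbb E\|\Gamma\Gamma^\top-d'I\|\lesssim\sqrt{dd'}+d . \tag{3}
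$$
By Assumption 2 and Markov's inequality, outside an event of arbitrarily small fixed probability,
$$
\|\mathrm{proj}_A\widetilde\varepsilon\|\lesssim\sigma,\qquad \left|\|\widetilde\varepsilon\|^2-\ell\sigma^2\right|\lesssim\sigma^2\sqrt\ell . \tag{4}
$$

### A.1 Accuracy of the ridge statistics

**Lemma A.1** (The truth is feasible). *There are $K,K'$, depending only on $(k,L,\alpha)$, such that $\xi^*$ satisfies (1) with probability at least $1-\alpha$.*

*Proof.* Condition on $(X,Z_W,\varepsilon,Z^-)$ and assume (4). Since $[\widetilde U,w]$ has orthonormal columns,
$$
\check A=A+\mathcal G,\qquad \check r=r+\rho g,\qquad \check y=y+\tau\zeta,\qquad \zeta=\widetilde\varepsilon/\sigma+\mathrm ig' .
$$
The real and imaginary parts of the entries of $\mathcal G$ and $g$ are independent $N(0,2)$.

The ridge statistics and the laws of $\mathcal G,g,g'$ are invariant under real rotations of $\mathbb R^\ell$ and $\mathbb R^p$. We may therefore take $A$ to be $\operatorname{diag}(s_1,\dots,s_{k'})$ padded with zeros, where $k'\le k$. Call the first $k'$ coordinates of each space *signal* coordinates, and the others *bulk* coordinates.

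**1. Linearization.** Fix a penalty $\lambda=\kappa^2z^2$, where $\kappa=\sqrt jK$. Put $\mu=\kappa\sqrt\ell$ and $\nu=\kappa\sqrt p$, so that $\mu\nu=\lambda$. With $R=(\lambda I+AA^\top)^{-1}$ and $\widetilde R=(\lambda I+A^\top A)^{-1}$,
$$
\mathcal L(A)=\begin{pmatrix}\mu I&A\\A^\top&-\nu I\end{pmatrix},\qquad
\mathcal L(A)^{-1}=\begin{pmatrix}\nu R&RA\\A^\top R&-\mu\widetilde R\end{pmatrix}.
$$
Let $V$ have the two columns $(y/\tau,0)$ and $(0,r)$. Then
$$
F=V^\top\mathcal L(A)^{-1}V=\begin{pmatrix}\nu f_{yy}/\tau^2&f_{ry}/\tau\\f_{ry}/\tau&-\mu f_{rr}\end{pmatrix}.
$$
Thus $-F$ is the Schur complement of $\mathcal L(A)$ in the bordered matrix $\mathcal M=\begin{pmatrix}0&V^\top\\V&\mathcal L(A)\end{pmatrix}$. Define $\check F$ and $\check{\mathcal M}$ in the same way from the data.

Group the two border coordinates with the $2k'$ signal coordinates. Then
$$
\check{\mathcal M}=\begin{pmatrix}\mathcal M_s+N_s&N^\top\\N&\mathcal L(\mathcal G_0)\end{pmatrix},
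\qquad \mathcal M_s=\begin{pmatrix}0&V_s^\top\\V_s&\mathcal L_s\end{pmatrix}.
$$
Here $\mathcal G_0$ is the bulk block of $\mathcal G$, while $V_s,\mathcal L_s$ are the signal parts of $V,\mathcal L(A)$. The matrices $N_s$ and $N$ contain only noise. Eliminating the bulk leaves $\mathcal M_s+E$, where
$$
E=N_s-N^\top\mathcal L(\mathcal G_0)^{-1}N .
$$

**2. The bulk inverse.** Write $\mathcal G_0=\sqrt2(G_1+\mathrm iG_2)$. Then
$$
\mathcal G_0\mathcal G_0^\top=2\left\{G_1G_1^\top-G_2G_2^\top+\mathrm i(G_1G_2^\top+G_2G_1^\top)\right\}.
$$
The means of the first two terms cancel. Applying (3) to $G_1$ stacked on $G_2$ gives $\|\mathcal G_0\mathcal G_0^\top\|=O_P(z^2)$ and $\|\mathcal G_0\|=O_P(\sqrt p)$.

For $K$ above a constant, $R_0=(\lambda I+\mathcal G_0\mathcal G_0^\top)^{-1}$ therefore satisfies $\|R_0\|\le2/\lambda$ with the required probability. The lower right block of $\mathcal L(\mathcal G_0)^{-1}$ equals $-\nu^{-1}(I-\mathcal G_0^\top R_0\mathcal G_0)$. Since $R_0$ has rank at most $\ell$,
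$$
\|\nu R_0\|_F\le\frac{2\nu\sqrt\ell}{\lambda},\qquad
\|R_0\mathcal G_0\|_F\lesssim\frac{\sqrt{p\ell}}{\lambda},\qquad
\frac{\|I-\mathcal G_0^\top R_0\mathcal G_0\|_F}{\nu}\lesssim\frac{\sqrt p+p\sqrt\ell/\lambda}{\nu}.
$$
All three bounds are $\lesssim1$, with constants that do not depend on $K$.

**3. The perturbation is bounded.** The entries of $N_s$ are $O_P(1)$ by (4). The columns of $N$ are independent of one another and of $\mathcal G_0$. All but one are, up to zero padding, circular complex Gaussian vectors with bounded variance.

For such a vector $x$, an independent such vector $x'$, and a fixed matrix $Q$,
$$
\mathbb E|x^\top Qx|^2+\mathbb E|x^\top Qx'|^2\lesssim\|Q\|_F^2 .
$$
No trace term appears, because $\mathbb Exx^\top=0$.

The remaining column is the bulk part $\zeta_0=\widetilde\varepsilon_0/\sigma+\mathrm ig_0'$, which is present only if $\ell>k'$. Rotating $\widetilde\varepsilon_0$ does not change the joint law of the statistics. We may thus replace $\widetilde\varepsilon_0/\sigma$ by $\chi g_0''$, where $g_0''$ is an independent real standard Gaussian vector and $\chi=\|\widetilde\varepsilon_0\|/(\sigma\|g_0''\|)$.

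By (4) and $\ell-k'\ge\ell/(k+1)$, we have $\chi^2-1=O_P(\ell^{-1/2})$. Forms pairing $\zeta_0$ with another column are then $O_P(\|Q\|_F)$. Since $|\operatorname{tr}Q|\le\sqrt\ell\,\|Q\|_F$ for a matrix of order at most $\ell$, also
$$
\zeta_0^\top Q\zeta_0=(\chi^2-1)\operatorname{tr}Q+O_P(\|Q\|_F)=O_P(\|Q\|_F).
$$
With Step 2, this gives $\|E\|\le C_1$ at all $2k$ penalties, with overall probability at least $1-\alpha$. The constant $C_1$ does not depend on $K$, so we may take $K\ge2C_1$.

**4. Eliminating the signal.** For a real vector $x=(x_1,x_2)$, the inner product of $\mathcal L_sx$ with $(x_1,-x_2)$ is $\mu\|x_1\|^2+\nu\|x_2\|^2$. Hence $\|\mathcal L_s^{-1}\|\le1/\mu\le1/K$. If $E_{ss}$ is the signal block of $E$, it follows that $\|(\mathcal L_s+E_{ss})^{-1}\|\le1/C_1$.

Put $\Phi=\mathcal L_s^{-1}V_s$ and $T=\begin{pmatrix}I_2\\-\Phi\end{pmatrix}$, and let $\Xi$ consist of the signal rows of $ET$. Expanding the Schur complement gives
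$$
\check F-F=-T^\top ET+\Xi^\top(\mathcal L_s+E_{ss})^{-1}\Xi .
$$
Writing subscripts for columns, $|\check F_{ab}-F_{ab}|\le2C_1\|T_a\|\|T_b\|$. Since $\mu^2\le\lambda$,
$$
\|\Phi_2\|^2=\sum_i\frac{c_i^2s_i^2(s_i^2+\mu^2)}{(\lambda+s_i^2)^2}\le1,\qquad
\tau^2\|\Phi_1\|^2=\sum_i\frac{b_i^2s_i^2(s_i^2+\nu^2)}{(\lambda+s_i^2)^2}\le1+\kappa^2\{\omega(\xi^*)-\tau\}^2 .
$$
Therefore $\|T_2\|\le\sqrt2$ and $\tau\|T_1\|\le2\kappa\,\omega(\xi^*)$. Reading off the entries of $F$ proves (1) for a suitable $K'$. ∎

### A.2 Stability of the extrapolation

The next lemma determines the exponents. It uses all three ridge statistics through a $2\times2$ determinant. The cancellation in its first step is familiar from linear systems theory: a pole with a rank one residue remains simple in the determinant (Kailath, 1980).

**Lemma A.2** (Feasible candidates agree). *If $\xi$ and $\xi'$ are feasible and each has at most $m$ values $s_i<\sqrt p$, then $|t(\xi)-t(\xi')|\lesssim\tau+\Psi_m$.*

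*Proof.* Let $\Delta_{ry}=f^\xi_{ry}-f^{\xi'}_{ry}$, and define $\Delta_{rr},\Delta_{yy}$ likewise. Put
$$
D(\lambda)=\Delta_{ry}(\lambda)^2+\lambda\,\Delta_{rr}(\lambda)\Delta_{yy}(\lambda),\qquad
\Delta=|t(\xi)-t(\xi')|,\qquad \bar\omega=\max\{\omega(\xi),\omega(\xi')\}.
$$
Pool the at most $2k$ triples of the two candidates, keeping repetitions.

**1. The double poles cancel.** Expand $D$ as a sum over pairs $(i,j)$ of triples. A term with $i\ne j$ is an affine function of $\lambda$ divided by $(\lambda+s_i^2)(\lambda+s_j^2)$. A term with $i=j$ equals
$$
\frac{c_i^2b_i^2(s_i^6+\lambda s_i^4)}{(\lambda+s_i^2)^2}=\frac{c_i^2b_i^2s_i^4}{\lambda+s_i^2}.
$$
Consequently
$$
Q(\lambda)=D(\lambda)\prod_i\frac{\lambda+s_i^2}{z^2+s_i^2}
$$
is a polynomial of degree at most $2k-1$.

**2. The polynomial is small.** At each $\lambda_j$, feasibility and $\lambda_j\le2kK^2\sqrt{p\ell}$ give $|D(\lambda_j)|\lesssim\bar\omega^2$. Each ratio in the product is at most $2kK^2$. Lagrange interpolation in the variable $\lambda/z^2$, at the $2k$ fixed nodes $jK^2$, gives $|Q|\lesssim\bar\omega^2$ on $[0,z^2]$.

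**3. The determinant is large near zero.** Assume $\Delta>0$ and let $x=\min(\Delta/4,z)$. Every candidate satisfies $f^\xi_{rr},f^\xi_{yy}\in[0,1]$ and
$$
|f^\xi_{ry}(x^2)-t(\xi)|\le\sum_i|c_ib_i|\frac{s_ix^2}{x^2+s_i^2}\le\frac x2 .
$$
Thus $D(x^2)\ge(\Delta-x)^2-x^2\ge\Delta^2/2$. By Step 2,
$$
\Delta^2\prod_i\frac{x^2+s_i^2}{z^2+s_i^2}\lesssim\bar\omega^2. \tag{5}
$$
A ratio with $s_i\ge\sqrt p$ is at least $1/2$. There are at most $2m$ other ratios, and each is at least $x^2/z^2$.

**4. Solving for $\Delta$.** First suppose $\bar\omega\le2\tau$. Then (5) gives $\Delta(x/z)^{2m}\lesssim\tau$. If $m=0$ or $x=z$, then $\Delta\lesssim\tau$. Otherwise $\Delta\le4z$ and $\Delta\lesssim z(\tau/z)^{1/(2m+1)}$, so $\Delta\lesssim\Psi_m$.

Next suppose $\bar\omega>2\tau$. Some pooled value $s_*$ satisfies
$$
\frac{\sqrt p\,s_*}{z^2+s_*^2}=\bar\omega-\tau>\frac{\bar\omega}{2}>1 .
$$
This forces $s_*<\sqrt p$, and so $m\ge1$. Bound its ratio in (5) below by $s_*^2/(z^2+s_*^2)$, and bound the other ratios as before. We obtain
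$$
\Delta^2(x/z)^{4m-2}\lesssim\frac{p}{z^2+s_*^2}\le\frac{z^2}{\ell}.
$$
For either value of $x$, this implies $\Delta\lesssim z\ell^{-1/(4m)}\le\Psi_m$. ∎

### A.3 Estimating the strong factor

Write $\sigma_1=\sigma_1(X)$. Choose signs so that $u_1^\top\widehat u\ge0$, and put $a=\sigma_1u_1^\top\widehat u$.

**Lemma A.3** (Leading principal component). *If (2) holds with $C_0$ large enough, then with probability at least $1-\alpha$,*
$$
\|\widehat u-u_1\|\lesssim1/z,\qquad \|X^\top\widehat u-av_1\|\lesssim1,\qquad |\widehat a-a|\lesssim1,\qquad \widehat a\ge S/4 .
$$

*Proof.* Condition on $X$. By (2) and (3), $H=Z^--X$ lies in the convex set $\mathcal H=\{\|H\|\le\sigma_1/8\}$ with the required probability.

On $\mathcal H$, the matrix $M=X+H$ has $\sigma_1(M)\ge7\sigma_1/8$ and $\sigma_2(M)\le5\sigma_1/8$. Also $\|M^\top u\|\le5\sigma_1/8$ for every unit vector $u\perp u_1$. Hence $\widehat u(H)$, oriented by $u_1^\top\widehat u>0$, is smooth on $\mathcal H$. Its differential is
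$$
d\widehat u=\{\sigma_1(M)^2I-MM^\top\}^\dagger(dM\,M^\top+M\,dM^\top)\widehat u ,
$$
so it is $8/\sigma_1$-Lipschitz there. This gives $\|\widehat u-u_1\|\lesssim(\sqrt n+\sqrt p)/\sigma_1\lesssim1/z$. For large $C_0$ it also gives $a\ge\sigma_1/2$.

For $2\le j\le\operatorname{rank}(X)$, consider the isometry $H\mapsto(I-2u_ju_j^\top)H(I-2v_jv_j^\top)$. It fixes $X$, preserves $\mathcal H$ and the law of $H$, and reverses the sign of $u_j^\top\widehat u(H)$.

Extend this scalar function to all matrices with the same Lipschitz constant, and take its odd part under the isometry. The result agrees with $u_j^\top\widehat u$ on $\mathcal H$ and has mean zero. By the Gaussian Poincaré inequality, its variance is $\lesssim\sigma_1^{-2}$. Thus $\sigma_j(X)u_j^\top\widehat u=O_P(1)$, which proves the second claim.

Finally, given $Z^-$, we have $Z^{+\top}\widehat u\sim N(X^\top\widehat u,2I_p)$. Therefore $\widehat a^2=a^2+O_P(\sigma_1+\sqrt p)$, and $|\widehat a-a|=O_P(1)$. The last claim follows for large $C_0$. ∎

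### A.4 Upper bound

*Proof of Theorem 1.* Work on the intersection of (4) and the events of Lemmas A.1 and A.3, each taken with failure probability $\alpha/3$.

The candidate $\xi^*$ is feasible and, by Assumption 5, has at most $m$ values below $\sqrt p$. The selected candidate has no more. Lemma A.2 gives $|\widehat t-t|\lesssim\tau+\Psi_m$.

Let $\widehat T$ be the numerator in Definition 1. Since $\widehat u^\top X\beta=\widehat u^\top PX\beta+B\rho^{-1}\|(I-P)\widehat u\|\,t$,
$$
\widehat T-\widehat a\theta=\widehat u^\top\widetilde U\widetilde\varepsilon+\frac B\rho\|(I-P)\widehat u\|(\widehat t-t)+(X^\top\widehat u-av_1)^\top\beta+(a-\widehat a)\theta .
$$

The vector $\widetilde U^\top u_1$ lies in the column space of $A$ and has norm at most one. The first term is therefore bounded in absolute value by
$$
\|\mathrm{proj}_A\widetilde\varepsilon\|+\|\widehat u-u_1\|\|\widetilde\varepsilon\|\lesssim\sigma+\sigma\sqrt\ell/z\lesssim\sigma .
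$$
Using $\Psi_m\le z$ and $B\le B\tau=\sigma$, the second term is at most a constant times
$$
\frac{B(\sin\vartheta+1/z)(\tau+\Psi_m)}{\cos\vartheta}\lesssim\frac{\sigma+B\Psi_m\sin\vartheta}{\cos\vartheta}.
$$
The last two terms are $\lesssim B\le\sigma$.

Divide by $\widehat a\ge S/4$. Projection onto $[-B,B]$ cannot increase the error and caps it at $2B$. ∎

### A.5 Lower bound

We use the following case of Abbe and Boix-Adserà (2020, Theorem 3.6 and Proposition 3.2).

**Lemma A.4** (Information percolation). *Place independent uniform signs $x_v$ on the vertices of a finite graph. On each edge $e=\{v,v'\}$, observe $O_e=\sqrt{\eta_e}\,x_vx_{v'}+N_e$, with independent $N_e\sim N(0,1)$. For any two vertices $v,v'$, the quantity*
$$
\mathbb E\left[\mathbb E(x_vx_{v'}\mid O)^2\right]
$$
*is at most the probability that they are connected when each edge is kept independently with probability $\mathbb E\tanh^2(\sqrt{\eta_e}\,O_e)$.*

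The retention probability is at most $\min\{1,\eta_e(1+\eta_e)\}\le\min\{1,2\eta_e\}$.

*Proof of Theorem 2.* Fix noiseless instruments with orthonormal basis $\widetilde u_1,\dots,\widetilde u_\ell$. Let $\widetilde u_0$ be a unit vector orthogonal to them, and let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. Put
$$
u=\cos\vartheta\,\widetilde u_1+\sin\vartheta\,\widetilde u_0,\qquad
u_\perp=\sin\vartheta\,\widetilde u_1-\cos\vartheta\,\widetilde u_0 .
$$
In every model below, $\varepsilon\sim N(\gamma,\sigma^2I)$ with $\gamma$ proportional to $\widetilde u_0$. Assumption 2 therefore holds.

**1. The clean data term.** Take $X=Sue_1^\top$, $\beta=\theta e_1$ and $\gamma=-S\theta\sin\vartheta\,\widetilde u_0$, where
$$
\theta\in\{0,\delta_0\},\qquad \delta_0=\min\{B,\ \sigma/(2S\cos\vartheta)\}.
$$
Both models belong to $\mathcal P_0\subseteq\mathcal P_m$. They differ only in the mean of $Y$, by a vector of norm at most $\sigma/2$. Every test has average error probability at least $\mathbb P\{N(0,1)>1/4\}>1/3$. In one of the models, the loss is thus at least $\delta_0/2$ with probability at least $1/3$.

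This settles the cases $m=0$ and $\vartheta=0$. Assume from now on that both are positive.

**2. The chain.** Let $\ell'=\lfloor(\ell-1)/m\rfloor$ and $p'=\lfloor(p-1)/m\rfloor$. Since $p\ge\ell>m$, we have $p'\ell'\ge p\ell/(4m^2)$. Choose disjoint row sets $I_1,\dots,I_m\subseteq\{2,\dots,\ell\}$ of size $\ell'$, and disjoint column sets $J_1,\dots,J_m\subseteq\{2,\dots,p\}$ of size $p'$.

Draw independent uniform signs $x_\circ$ and $x_\bullet$, together with $x_i$ for each selected row and $x_i'$ for each selected column. Define
$$
a_0=\frac{x_\circ u_\perp}{\sqrt m},\qquad
a_j=\frac1{\sqrt{\ell'}}\sum_{i\in I_j}x_i\widetilde u_i,\qquad
d_j=\frac1{\sqrt{p'}}\sum_{i\in J_j}x_i'e_i\qquad(1\le j\le m),
$$
and
$$
s=\frac{\Psi_m}{8\sqrt m},\qquad h=\frac{B}{2\sqrt m},\qquad
\delta=\frac{sh\tan\vartheta}{S\sqrt m}=\frac{B\Psi_m\tan\vartheta}{16m^{3/2}S}.
$$
The model is
$$
X=Sue_1^\top+s\sum_{j=1}^m(a_j-a_{j-1})d_j^\top,\qquad
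\beta=\theta e_1+x_\bullet h\sum_{j=1}^md_j,\qquad
\theta=\frac B4+x_\circ x_\bullet\delta .
$$
The sum in $X\beta$ telescopes. Since $\tan\vartheta\,u-u_\perp=\widetilde u_0/\cos\vartheta$,
$$
X\beta=\frac{SB}{4}u+x_\bullet sh\,a_m+\frac{x_\circ x_\bullet sh}{\sqrt m\cos\vartheta}\,\widetilde u_0 .
$$
Let $\gamma$ be the negative of the last term.

**3. Membership in $\mathcal P_m$.** We have $\Psi_m\le z\le\sqrt p\le S\cos\vartheta$. Hence $\delta\le B/16$, so $\theta>0$ and $\|\beta\|\le B$.

The second summand of $X$ has rank at most $m$ and norm at most $2s\le S/2$. Its columns are orthogonal to $u$ and its rows to $e_1$. The leading singular triple is therefore $(S,u,e_1)$, and Assumptions 1 and 3 hold. Assumption 5 holds because $\|\widetilde U^\top Xe_1\|=S\cos\vartheta\ge\sqrt p$ and the rank is at most $m+1$.

For Assumption 4, note first that $\|(I-P)u\|=\sin\vartheta$. Any vector in the column space of $X$ has the form $x=cu+\sum_{j=0}^mt_ja_j$ with $\sum_jt_j=0$. Then
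$$
(u_\perp^\top x)^2=\frac{t_0^2}{m}\le\sum_{j\ge1}t_j^2,\qquad
\|Px\|^2=(\widetilde u_1^\top x)^2+\sum_{j\ge1}t_j^2 .
$$
Since $\widetilde u_0=\tan\vartheta\,\widetilde u_1-u_\perp/\cos\vartheta$, the Cauchy–Schwarz inequality gives $(\widetilde u_0^\top x)^2\le(\tan^2\vartheta+\cos^{-2}\vartheta)\|Px\|^2$. Thus $\|x\|^2\le2\|Px\|^2/\cos^2\vartheta$, which suffices because $L\ge2$.

**4. The observation graph.** Express $Y$ and the columns of $Z_X$ in an orthonormal basis extending $u,u_\perp,\widetilde u_2,\dots,\widetilde u_\ell$. Up to known signs and scalings, the entries whose law depends on the drawn signs are exactly the observations of Lemma A.4 on the layered graph
$$
\circ\ -\ J_1\ -\ I_1\ -\ J_2\ -\ \cdots\ -\ J_m\ -\ I_m\ -\ \bullet .
$$
Consecutive layers are completely connected. Edges at $\circ$ have $\eta_e\le s^2/p'$. Interior edges have $\eta_e=s^2/(p'\ell')$. Edges at $\bullet$ have $\eta_e\le s^2/(\tau^2\ell')$.

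A self-avoiding path from $\circ$ to $\bullet$ alternates between $j$ column vertices and $j$ row vertices, for some $j\ge m$. There are at most $(4p'\ell')^j$ such paths. The connection probability is therefore at most
$$
\sum_{j\ge m}(4p'\ell')^j\,\frac{2s^2}{p'}\left(\frac{2s^2}{p'\ell'}\right)^{2j-1}\min\left\{1,\frac{2s^2}{\tau^2\ell'}\right\}
=\min\left\{\ell',\frac{2s^2}{\tau^2}\right\}\sum_{j\ge m}\left(\frac{16s^4}{p'\ell'}\right)^j .
$$
Our choice of $s$ gives $16s^4/(p'\ell')\le(\Psi_m/z)^4/64$. The last display is then at most
$$
\frac1{32}\left(\frac{\Psi_m}{z}\right)^{4m}\min\left\{\ell,\frac{\Psi_m^2}{\tau^2}\right\}\le\frac1{32}.
$$
For the final inequality, the definition of $\Psi_m$ implies that either $(\Psi_m/z)^{4m}=1/\ell$ or $(\Psi_m/z)^{2m+1}\le\tau/z$.

**5. Conclusion.** By Lemma A.4 and the Cauchy–Schwarz inequality, every guess of $x_\circ x_\bullet$ is wrong with probability at least $(1-32^{-1/2})/2>1/3$. An estimate with loss below $\delta$ determines $x_\circ x_\bullet$, through the sign of $|\widetilde\theta|-B/4$. For some choice of signs, the loss is thus at least $\delta$ with probability at least $1/3$.

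Finally,
$$
\mathcal R_m\le2\delta_0+16m^{3/2}\delta\le(4+16m^{3/2})\max\{\delta_0/2,\ \delta\}.
$$
Using whichever construction gives the larger separation proves the theorem. ∎
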